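\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
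\DeclareMathOperator{\Search}{Search}

\begin{document}
\title{Rank-Based Zeroth-order Optimization\\ at the Rate of the Best Curvature Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based zeroth-order algorithms see only the order of function values. For an $L$-smooth, $\mu$-strongly convex function on $\RR^d$, Ye (2025) stated a query complexity of order $d(L/\mu)\log\frac1\varepsilon$, up to logarithmic factors. Later work reached $d\sqrt{L/\mu}\log\frac1\varepsilon$. Both bounds charge every direction the worst condition number.

We give a rank-based algorithm that charges each direction its own. Suppose that the Hessian of the objective, or of any increasing transformation of it, lies between two unknown positive definite matrices $H\preceq G$. Let $\kappa_1\ge\dots\ge\kappa_d$ be the eigenvalues of $H^{-1}G$. With probability at least $1-\delta$, the algorithm reaches relative accuracy $\varepsilon$ after
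\[
\cO\Big(\Big(\sum_{i=1}^d\sqrt{\kappa_i}+\Lambda\sqrt{\kappa_1}\Big)\Big(\log\frac1{\varepsilon\delta}+\Lambda+\Lambda^3\cA\Big)\Big)
\]
queries, where $\Lambda=\log(2dL/\mu)$. The quantity $\cA$ is the squared distance of $H$ and $G$ from scalar matrices, and it does not depend on $\varepsilon$. The bound holds for the best pair $(H,G)$. Scalar matrices recover the accelerated rate when $d\gtrsim\Lambda$, and other pairs improve it by polynomial factors. The main step is to turn slow progress into information about $H$ and $G$ that can be verified from ranks alone.
\end{abstract}

\section{Introduction}

Many zeroth-order (ZO) methods use function values only to sort candidate points. CMA-ES \citep{hansen2001} and natural evolution strategies \citep{wierstra2014} are the standard examples. They are unaffected by increasing transformations of the objective, and they adapt their sampling covariance to its shape. A complexity bound for rank-based optimization should reflect both properties.

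\citet{ye2025} studied a rank-based method with isotropic Gaussian samples. For an $L$-smooth, $\mu$-strongly convex objective, the main theorem of that paper and its corollary state the query complexity
\begin{equation}\label{eq:ye}
\widetilde\cO\Big(\frac{dL}{\mu}\log\frac{dL}{\mu\delta}\log\frac1\varepsilon\Big)
\end{equation}
with probability $1-\delta$, when $d$ exceeds certain logarithmic terms. The step size there is computed from the gradient and from function values, and the error bound has an additive term that depends on the sampling radius.\footnote{We use no result of that paper. Its order-statistic lemma applies a Chernoff bound in the reverse direction: the probability that a quarter of $N$ standard Gaussians exceed $2$ is exponentially small.}

Faster rates are now known. \citet{lobanov2024} accelerated a comparison-based coordinate method with exact line searches, and \citet{richtarik2026} obtained a nearly optimal bound for smooth convex functions. The best bound we know for the class in \eqref{eq:ye} is due to \citet{lobanov2026}: $\cO(d\sqrt{L/\mu}\log\frac1\varepsilon)$ comparisons suffice for expected relative error $\varepsilon$. Cutting-plane methods replace the factor $d\sqrt{L/\mu}$ by $d^2$, up to logarithms \citep{zhang2024,richtarik2026}. In the worst case, $\Omega(d\min\{d,\sqrt{L/\mu}\})$ queries are needed even with exact values \citep{dorn2026}.

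A further polynomial gain therefore requires a finer parameter than $L/\mu$. We replace the scalars $\mu$ and $L$ by two matrices $H$ and $G$ that bound the curvature from below and above, and we call this pair an \emph{envelope}. Every smooth strongly convex function has the envelope $(\mu I,LI)$, so no assumption is added. The algorithm is not given an envelope. Our contributions are the following.
\begin{itemize}
\item We prove that the coefficient of $\log\frac1\varepsilon$ can be reduced to $\sum_i\sqrt{\kappa_i}+\Lambda\sqrt{\kappa_1}$, where the $\kappa_i$ are the eigenvalues of $H^{-1}G$ and $\Lambda$ is logarithmic (Theorem~\ref{thm:main}). This holds for the best envelope of the best increasing transformation of the objective. The cost of learning the envelope is additive and independent of $\varepsilon$.
\item The scalar envelope has no learning cost. It improves \eqref{eq:ye} to $\cO(d\sqrt{L/\mu}\log\frac{dL}{\mu\varepsilon\delta})$ for $d\gtrsim\Lambda$, with every step computed from ranks. If the large curvature lies in an unknown subspace of bounded dimension, the factor $d\sqrt{L/\mu}$ becomes $d+\sqrt{L/\mu}$ up to logarithms, with the learning cost included. This remains true when no preconditioner reduces $L/\mu$.
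\item We show that a slow run contains a \emph{witness}, which four comparisons verify. A witness yields one inequality that is valid for all envelopes. A matrix update based on this inequality moves the current model closer to every sufficiently good envelope.
\end{itemize}

Sums of square roots are familiar from accelerated coordinate descent, where the coordinates and their smoothness constants are given \citep{allenzhu2016,nesterov2017,lobanov2024}. \citet{yue2023} obtained such a bound from function values for quadratics, with extensions under a Lipschitz Hessian. \citet{stich2016} learn a metric from function values. \citet{kunstner2023} and \citet{gao2024} use gradients to compete with the best preconditioner at an unaccelerated rate. We are not aware of an earlier bound of our form for an unknown envelope of a general strongly convex function, even with exact values.

Several ingredients come from earlier work. The inner loop is a randomized, preconditioned form of Nemirovski's subspace method \citep{nemirovski1983}, whose normalized version was used with comparisons by \citet{richtarik2026}. Signed random directions appear in \citet{saha2021}. Lemma~\ref{lem:direction} is the procedure of \citet{zhang2024}, and Lemma~\ref{lem:search} uses the cone cuts of \citet{nemirovski1983} and \citet{protasov1996}. The model update is related to space dilation along gradient differences \citep{shor1985}, to the evolution path of CMA-ES, and to the exponential updates of \citet{glasmachers2010}. Its potential is the usual one in geodesically convex optimization \citep{zhang2016}.

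\section{Notation and Preliminaries}

We write $\norm\cdot$ for the Euclidean and spectral norms, and $\norm\cdot_F$ and $\norm\cdot_*$ for the Frobenius and nuclear norms. For $M\succ0$, let $\norm v_M^2=v^\top Mv$. Logarithms are natural, and $\cO(\cdot)$ hides absolute constants. For differentiable $h$, put $B_h(y,x)=h(y)-h(x)-\ip{\nabla h(x),y-x}$. We minimize $f:\RR^d\to\RR$, where $d\ge2$, and denote the minimizer by $x^*$.

\begin{assumption}\label{ass}
For some $0<\mu\le L$ and all $x,y$, we have $\frac\mu2\norm{y-x}^2\le B_f(y,x)\le\frac L2\norm{y-x}^2$. The algorithm receives a point $\bar x_0$ and positive bounds $R\ge\norm{\bar x_0-x^*}$ and $\kappa\ge L/\mu$.
\end{assumption}

The rank oracle sorts a list of points by their $f$-values, breaking ties arbitrarily. Each submitted point counts as one query. We write $x\lhd y$ when a call puts $x$ before $y$. Thus $f(x)<f(y)$ forces $x\lhd y$, and $x\lhd y$ implies $f(x)\le f(y)$. We only ever compare pairs or select the best or worst point of a list, so our bounds also hold for pairwise comparisons.

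The input $\kappa$ may be crude, since the complexity depends on it only through $\Lambda=\log(2d\kappa)$. We fix
\begin{equation}\label{eq:par}
P=2^{20}d^4\kappa^3,\qquad N=\lceil200\log P\rceil=\Theta(\Lambda),\qquad \alpha=P^{-15},\qquad\omega=P^{-40}.
\end{equation}

\begin{definition}
A pair $(H,G)$ of positive definite matrices is an \emph{envelope} if there is a strictly increasing $\psi$ such that $h=\psi\circ f$ is differentiable and
\begin{equation}\label{eq:env}
\tfrac12\norm{y-x}_H^2\le B_h(y,x)\le\tfrac12\norm{y-x}_G^2\qquad\text{for all }x,y.
\end{equation}
Let $\kappa_1\ge\dots\ge\kappa_d\ge1$ be the eigenvalues of $H^{-1}G$. Let $H_0$ and $G_0$ be the positive multiples of $H$ and $G$ with determinant one. Define
\[
\cC(H,G)=\sum_{i=1}^d\sqrt{\kappa_i}+\Lambda\sqrt{\kappa_1},\qquad
\cA(H,G)=\norm{\log H_0}_F^2+\norm{\log G_0}_F^2 .
\]
\end{definition}

For twice differentiable $h$, condition \eqref{eq:env} says that $H\preceq\nabla^2h\preceq G$. We do not assume that second derivatives exist. The analysis uses
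\[
\tau(H,G)=\max\Big\{\sqrt{\kappa_1},\ \frac1N\sum_i\sqrt{\kappa_i}\Big\}=\Theta\big(\cC(H,G)/N\big).
\]
An envelope is \emph{admissible} if $\tau(H,G)\le d\sqrt\kappa$. The envelope $(\mu I,LI)$ is admissible and has $\cA=0$, so the inadmissible ones will not matter.

\begin{lemma}\label{lem:scale}
If $(H,G)$ is admissible, then after multiplying $h,H,G$ by a common positive constant we have $I\preceq H\preceq G\preceq PI$. Hence the spectra of $H_0$ and $G_0$ lie in $[P^{-1},P]$, and $\cA(H,G)\le2d\log^2P$.
\end{lemma}
\begin{proof}
Take eigenvectors $u$ and $v$ for the largest and smallest eigenvalues of $H$, scaled so that $f(x^*+u)=f(x^*+v)$. The values of $h$ at these points also agree. Therefore $\norm u_H^2\le\norm v_G^2\le\kappa_1\norm v_H^2$ and $\mu\norm v^2\le L\norm u^2$. So $H$ has condition number at most $\kappa\kappa_1$. Scale its smallest eigenvalue to one. Since $\kappa_1\le d^2\kappa$, we get $G\preceq\kappa_1H\preceq\kappa\kappa_1^2I\preceq PI$.
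\end{proof}

Finally, for $M,M'\succ0$, let $\dist(M,M')=\norm{\log(M^{-1/2}M'M^{-1/2})}_F$. This depends only on the eigenvalues of $M^{-1}M'$. The matrix $\clip(M)$ is obtained by moving each eigenvalue of $M$ to the nearest point of $[P^{-1},P]$.

\section{Algorithm Description}

The basic unit is a \emph{phase} (Algorithm~\ref{alg:phase}). It receives a point $\bar x$, an integer $T$, and a bound $r$ on the diameter of $\{f\le f(\bar x)\}$. It also receives a \emph{model} $(\hat H,\hat G)$, which is a pair of symmetric matrices with spectra in $[P^{-1},P]$. The model is a guess at an envelope and need not be one.

\paragraph{Coordinates.}
By simultaneous diagonalization, there are an invertible $W$ and a matrix $D=\diag(D_1,\dots,D_d)$ with $D_1\ge\dots\ge D_d>0$ such that
\begin{equation}\label{eq:W}
W^\top\hat HW=D^{-1},\qquad W^\top\hat GW=D.
\end{equation}
Put $\hat\tau=\max\{D_1,\tr D/N\}$. Within a phase, a point $y$ is sent to the oracle as $\bar x+r\sqrt P\,Wy$.

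\paragraph{Descent.}
A phase runs $N$ \emph{epochs} of $T$ steps. Each step ranks $N$ mirrored Gaussian pairs and combines them into a direction $p_t$. It also makes two calls to $\Search(x,\cV)$, where $\cV$ is a subspace of dimension at most two. This routine uses $\cO(N)$ queries. It returns a point of $x+\cV$ that is no worse than $x$ and lies within distance $\omega$ of the minimizer on $x+\cV$ (Lemma~\ref{lem:search}).

\begin{algorithm}[t]
\caption{One phase}\label{alg:phase}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\bar x$, $r$, $T$, and a model $(\hat H,\hat G)$. Compute $W,D,\hat\tau$ and set $z_0=0$.
\FOR{$j=0,\dots,N-1$}
\STATE Set $x_0=z_j$ and $q_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $y_t=\Search(x_t,\cV_t)$, where $\cV_t=\spn\{x_t-z_j,\,Dq_t\}$.
\STATE Draw independent $u_1,\dots,u_N\sim\cN(0,I)$ and rank the points $y_t\pm\alpha u_i$.
\STATE Set $w_i=1/N$ if $y_t-\alpha u_i\lhd y_t+\alpha u_i$, and $w_i=-1/N$ otherwise.
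\STATE Set $p_t=\sum_iw_iu_i$, \ $x_{t+1}=\Search(y_t,\spn\{p_t\})$, \ and $q_{t+1}=q_t+p_t$.
\ENDFOR
\STATE Set $z_{j+1}=x_T$.
\ENDFOR
\STATE Set $z=z_N$. If $z\lhd z\pm P^{-6}e_i$ for all $2d$ choices, return \emph{success} and $\bar x+r\sqrt P\,Wz$.
\STATE Otherwise the phase \emph{fails}. If some candidate is a witness, use one witness to update the model by \eqref{eq:update}. If none is, the phase is \emph{void}.
\end{algorithmic}
\end{algorithm}

\paragraph{Witnesses.}
A \emph{candidate} consists of a step $t$ of an epoch $j$ and a point $z'\in\{z,\ z+\frac14(z_j-z)\}$. For a candidate, write $y=y_t$ and
\[
s=y-z',\quad \hat s=\frac s{\norm s_{D^{-1}}},\quad \hat p=\frac{p_t}{\norm{p_t}_D},\quad
\lambda=\frac{2^{12}\hat\tau}{\sqrt T},\quad v=\hat s-\lambda\hat p .
\]
The candidate is a \emph{witness} if $s,p_t,v$ are nonzero and
\begin{equation}\label{eq:tests}
\text{(a) } z'\lhd y,\qquad
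\text{(b) } y-\tfrac4Ts\lhd x_{t+1},\qquad
\text{(c) } y-\alpha\tfrac{p_t}{\norm{p_t}}\lhd y,\qquad
\text{(d) } y+\alpha\tfrac{v}{\norm v}\lhd y .
\end{equation}
Test (d) bounds the slope along $s$ by a multiple of the slope along $p_t$. Test (b) says that a short move along $-s$ nevertheless does as well as the whole line search along $p_t$.

Given a witness, the line $y+\RR p_t$ meets the level set of $y$ at a second point $y'$. By comparing translates of $y$ and $y'$, we compute a vector $b$ that is nearly parallel to the difference of the gradients at these points. Lemma~\ref{lem:sound} gives the procedure.

\paragraph{Model update.}
Let $\rho=e_1e_1^\top$ if $\hat\tau=D_1$, and $\rho=D/\tr D$ otherwise. Put
\[
\beta=\frac{D^{-1/2}b}{\norm b_{D^{-1}}},\qquad \sigma=D^{-1/2}\hat s,\qquad U=D^{1/2}W^{-1},\qquad V=D^{-1/2}W^{-1}.
\]
Then $\beta$ and $\sigma$ are unit vectors, $\hat G=U^\top U$, and $\hat H=V^\top V$. The new model is
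\begin{equation}\label{eq:update}
\hat G^+=\clip\big(U^\top e^{(\beta\beta^\top-\rho)/N}U\big),\qquad
\hat H^+=\clip\big(V^\top e^{-(\sigma\sigma^\top-\rho)/N}V\big).
\end{equation}
The rank-one terms raise the upper matrix and lower the lower one. The term $\rho$ pulls them together in the directions that contribute most to $\hat\tau$.

\paragraph{Schedule.}
The right value of $T$ is unknown. Algorithm~\ref{alg:main} keeps a separate model for each element of
\[
\cT=\{2^i:\ i\in\mathbb N,\ \max\{4,d/N\}\le2^i\le P\}.
\]
Note that $|\cT|\le N$, and that $d$, $N$ and every $T\in\cT$ are at most $P$.

\begin{algorithm}[t]
\caption{Rank-based minimization with a learned envelope}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\bar x_0$, $R$, $\kappa$, and $\varepsilon\in(0,1)$.
\STATE Set $\bar x=\bar x_0$ and $r=2\sqrt\kappa R$. Give each $T\in\cT$ the model $(I,I)$.
\WHILE{$r>\varepsilon R$}
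\STATE Begin a \emph{stage}: list the pairs $(T,a)\in\cT\times\{0,1,2,\dots\}$ in nondecreasing order of $T(1+aN)$.
\STATE For each pair in turn, run a phase on $\bar x,r,T$ and the current model of $T$, until one succeeds.
\STATE Replace $\bar x$ by the returned point and $r$ by $r/P$. Keep all models.
\ENDWHILE
\STATE {\bf Output:} $\bar x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Query Complexities}

We first define the events that control one epoch. We then show that a failed phase almost always contains a witness, and that witnesses improve the model when $T$ is large enough. The query complexity follows by counting phases.

Until Section~\ref{sec:main}, fix an admissible envelope, scaled as in Lemma~\ref{lem:scale}, and put $\tau=\tau(H,G)$. Fix also a phase for which $\{f\le f(\bar x)\}$ has diameter at most $r$. The oracle ranks the points of this phase according to
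\[
F(y)=r^{-2}h(\bar x+r\sqrt P\,Wy).
\]

\begin{lemma}\label{lem:coord}
The spectra of $D$ and $W^\top W$ lie in $[P^{-1},P]$, and $\hat\tau\le P^2$. The function $F$ satisfies \eqref{eq:env} with $H'=PW^\top HW$ and $G'=PW^\top GW$, and $I\preceq H'\preceq G'\preceq P^3I$. The set $\{F\le F(0)\}$ has diameter at most one. On this set, $\norm{\nabla F}\le P^3$ and $F-\min F\le P^3/2$.
\end{lemma}
\begin{proof}
The $D_i^2$ are the eigenvalues of $\hat H^{-1}\hat G$, so they lie in $[P^{-2},P^2]$. Hence $\hat\tau\le dP\le P^2$. By \eqref{eq:W}, the matrix $\Sigma=WW^\top$ satisfies $\Sigma\hat H\Sigma=\hat G^{-1}$. If $u$ is a unit eigenvector of $\Sigma$ with eigenvalue $c$, then $c^2u^\top\hat Hu=u^\top\hat G^{-1}u$. Thus $c\in[P^{-1},P]$. The bounds on $H'$, $G'$ and the diameter follow by substitution. The last two bounds follow from smoothness, since the set contains the minimizer.
\end{proof}

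The values of $F$ do not increase along $x_0,y_0,x_1,y_1,\dots$. So every iterate has a value between $F(z)$ and $F(0)$.

\subsection{Events}

Consider one epoch. Let $g_t=\nabla F(y_t)$ and $n_t=g_t/\norm{g_t}$, with $n_t=e_1$ if $g_t=0$. From the samples of step $t$, define
\[
\xi_t=\frac1N\sum_i|\ip{n_t,u_i}|,\qquad
\zeta_t=\frac1{\sqrt N}\sum_i\operatorname{sign}(\ip{n_t,u_i})\,(I-n_tn_t^\top)u_i .
\]
Given the history before these samples are drawn, the components of $u_i$ along $n_t$ and orthogonal to it are independent. Hence $\zeta_t$ has conditional law $\cN(0,I-n_tn_t^\top)$. We call the epoch \emph{good} if the following four events hold:
\begin{align*}
\cE_1&=\big\{p_t=\xi_tn_t+\zeta_t/\sqrt N\text{ for every $t$ with }\norm{g_t}\ge P^{-7}\big\},\\
\cE_2&=\big\{\tfrac12\le\xi_t\le1\text{ for every }t\big\},\\
\cE_3&=\Big\{\norm{\zeta_t}_D^2\le4N\hat\tau\text{ for every $t$, and }\Big\|\sum_{t<T}\zeta_t\Big\|_D^2\le4NT\hat\tau\Big\},\\
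\cE_4&=\Big\{\sum_{t<k}\mathbf 1\{\norm{q_t}_D^2\le16T\hat\tau\}\,\ip{\zeta_t,Dq_t}\le2\sqrt N\,T\hat\tau\text{ for every }k\le T\Big\}.
\end{align*}

\begin{lemma}\label{lem:events}
Given the history before it, an epoch is good with probability at least $1-1/P$. Given the history before it, a phase has at least $N/2$ good epochs with probability at least $1-P^{-N/4}$.
\end{lemma}
\begin{proof}
Convexity and smoothness give
\[
|F(y_t+\alpha u)-F(y_t-\alpha u)-2\alpha\ip{g_t,u}|\le P^3\alpha^2\norm u^2/2 .
\]
If $\norm{g_t}\ge P^{-7}$, the oracle therefore reports the sign of $\ip{n_t,u}$ whenever $\norm u^2\le4P$ and $|\ip{n_t,u}|>P^{-4}$. The first condition fails with probability at most $e^{-P}\,\EE e^{\norm u^2/4}=2^{d/2}e^{-P}\le P^{-4}$. The second also fails with probability at most $P^{-4}$. There are $TN\le P^2$ samples, so $\Pr(\cE_1^c)\le2P^{-2}$.

The variable $\xi_t$ is an $N^{-1/2}$-Lipschitz function of $N$ standard Gaussians, with mean $\sqrt{2/\pi}\in[0.7,0.8]$. Gaussian concentration gives $\Pr(\cE_2^c)\le2Te^{-N/50}\le2P^{-3}$.

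Each $\zeta_t$ satisfies the hypothesis of Lemma~\ref{lem:quad}. By successive conditioning, so does $T^{-1/2}\sum_t\zeta_t$. Thus $\Pr(\cE_3^c)\le(T+1)e^{-N/2}$.

Each summand in $\cE_4$ is conditionally a centered Gaussian. Its variance is at most $16T\hat\tau^2$, because $\norm{Dq_t}^2\le\hat\tau\norm{q_t}_D^2$. Every partial sum is therefore sub-Gaussian with variance proxy $16T^2\hat\tau^2$, and $\Pr(\cE_4^c)\le Te^{-N/8}$.

These four bounds sum to less than $1/P$. A union bound over sets of epochs shows that more than $N/2$ epochs are bad with probability at most $2^NP^{-N/2}\le P^{-N/4}$.
\end{proof}

\subsection{Descent Analysis}

The statements of this subsection are deterministic. We start with the test at the end of the phase.

\begin{lemma}\label{lem:test}
If the phase succeeds, the sublevel set of $f$ at the returned point has diameter at most $r/P$. If it fails, then $\norm{g_t}\ge P^{-7}$ at every step of every epoch.
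\end{lemma}
\begin{proof}
On success, smoothness gives $|\partial_iF(z)|\le P^{-3}/2$ for all $i$. By strong convexity, $\{F\le F(z)\}$ lies in a ball of radius $\norm{\nabla F(z)}$, so its diameter is at most $\sqrt d\,P^{-3}\le P^{-2}$. Returning to the original coordinates multiplies distances by at most $rP$.

On failure, some point at distance $P^{-6}$ from $z$ is no worse than $z$. Strong convexity at the midpoint gives $F(z)-\min F\ge P^{-12}/8$. Hence $\norm{g_t}^2\ge2(F(y_t)-\min F)\ge P^{-12}/4$.
\end{proof}

Next, the plane searches keep the sum of the unit normals short.

\begin{lemma}\label{lem:sum}
In a good epoch of a failed phase, every step satisfies
\begin{equation}\label{eq:step}
|\ip{n_t,y_t-z_j}|\le P^{-30},\qquad
\frac{\ip{n_t,p_t}}{\norm{p_t}_D}\ge\frac1{6\sqrt{\hat\tau}},\qquad
\frac{\ip{n_t,p_t}}{\norm{p_t}}\ge P^{-2}.
\end{equation}
Moreover, $\norm{\sum_{t<T}\xi_tn_t}_D\le6\sqrt{T\hat\tau}$ and $F(z_j)-F(z_{j+1})\ge P^{-22}$.
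\end{lemma}
\begin{proof}
The gradient at the minimizer on $x_t+\cV_t$ is orthogonal to $\cV_t$, and $y_t$ is within $\omega$ of that point. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:orth}
|\ip{n_t,u}|\le P^7P^3\omega\norm u=P^{-30}\norm u\qquad\text{for }u\in\cV_t .
\end{equation}
Taking $u=y_t-z_j$, which has norm at most one, proves the first inequality in \eqref{eq:step}. The events $\cE_1,\cE_2,\cE_3$ give $\ip{n_t,p_t}=\xi_t\ge\frac12$ and $\norm{p_t}_D\le3\sqrt{\hat\tau}$. Hence also $\norm{p_t}\le3P^{3/2}$. This proves the other two.

We show by induction that $\norm{q_k}_D^2\le16T\hat\tau$ for $k\le T$. Suppose this holds for all $t<k$. Then $\norm{Dq_t}\le4\sqrt T\hat\tau$, and \eqref{eq:orth} gives $2\xi_t\ip{n_t,Dq_t}\le\hat\tau$. By $\cE_4$,
\[
\norm{q_k}_D^2=\sum_{t<k}\Big(\norm{p_t}_D^2+2\xi_t\ip{n_t,Dq_t}+\frac2{\sqrt N}\ip{\zeta_t,Dq_t}\Big)\le(9+1+4)T\hat\tau .
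\]
This completes the induction. The bound on the sum now follows from $\cE_3$ and the identity $\sum_t\xi_tn_t=q_T-N^{-1/2}\sum_t\zeta_t$.

Finally, the slope of $F$ at $y_t$ along $p_t/\norm{p_t}$ is at least $P^{-9}$. An exact line search thus gains at least $P^{-21}/2$, and $\Search$ loses at most $P^3\omega^2/2$ of this.
\end{proof}

\begin{lemma}\label{lem:complete}
A failed phase with at least $N/2$ good epochs contains a witness.
\end{lemma}
\begin{proof}
\emph{Choice of the epoch.} The numbers $\Delta_j=F(z_j)-F(z)$ are nonnegative and nonincreasing, and $\Delta_0\le P^3/2$. By Lemma~\ref{lem:sum}, $\Delta_j\ge P^{-22}$ whenever epoch $j$ is good. If every good epoch had $\Delta_{j+1}\le\Delta_j/2$, the last one would have $\Delta_j\le2^{-N/2}P^3<P^{-22}$. So some good epoch $j$ satisfies
\[
\Delta:=\Delta_j\ge P^{-22},\qquad\Delta_{j+1}>\Delta/2 .
\]

\emph{Choice of the step.} Put $\bar s=z_j-z$ and $\gamma=\sqrt{\hat\tau/T}\,\norm{\bar s}_{D^{-1}}$. Since $\norm{\bar s}\ge\Delta/P^3$, we have $\gamma\ge\norm{\bar s}/\sqrt T\ge P^{-30}$. Let $\ell_t=\ip{n_t,y_t-z}$. Convexity gives $\ell_t\ge0$, and \eqref{eq:step} gives $\ell_t\le\ip{n_t,\bar s}+\gamma$. By Lemma~\ref{lem:sum},
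\[
\frac12\sum_t\ell_t\le\sum_t\xi_t\ell_t\le\Big\|\sum_t\xi_tn_t\Big\|_D\norm{\bar s}_{D^{-1}}+T\gamma\le7T\gamma .
\]
The gains $\Gamma_t=F(y_t)-F(x_{t+1})$ are nonnegative and sum to less than $\Delta/2$. So the average over $t$ of $\ell_t/(14\gamma)+2T\Gamma_t/\Delta$ is less than two. We can therefore fix a step with
\[
\ell_t<28\gamma,\qquad\Gamma_t<\Delta/T .
\]

\emph{Choice of $z'$.} Both points $z'\in\{z,z+\bar s/4\}$ satisfy $F(z')\le F(z)+\Delta/4$, and hence $F(y_t)-F(z')>\Delta/4$. Both satisfy $\ip{n_t,y_t-z'}\le28\gamma$, since for the second point this quantity is at most $\frac34\ell_t+\frac14\gamma$. By the triangle inequality, one of them has $\norm{y_t-z'}_{D^{-1}}\ge\norm{\bar s}_{D^{-1}}/8$. Choose that one.

\emph{The tests.} We check that each comparison in \eqref{eq:tests} holds with strict inequality between the values. This is clear for (a). For (b), convexity gives
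\[
F(y_t-\tfrac4Ts)\le F(y_t)-\tfrac4T\big(F(y_t)-F(z')\big)<F(y_t)-\Delta/T<F(x_{t+1}).
\]
For (c) and (d), observe that any unit vector $u$ with $\ip{n_t,u}\le-P^{-2}$ satisfies
\[
F(y_t+\alpha u)-F(y_t)\le-\alpha P^{-9}+P^3\alpha^2/2<0 .
\]
With \eqref{eq:step}, this proves (c). The choice of $z'$ and \eqref{eq:step} give
\[
\ip{n_t,\hat s}\le224\sqrt{\hat\tau/T}\le\frac{1344\,\hat\tau}{\sqrt T}\ip{n_t,\hat p}\le\frac\lambda2\ip{n_t,\hat p}.
\]
Hence $\ip{n_t,v}\le-\lambda/(12\sqrt{\hat\tau})$. Since $\norm v\le\sqrt{\hat\tau}+\lambda\sqrt P$,
\[
\frac{\ip{n_t,v}}{\norm v}\le-\frac1{12(\hat\tau/\lambda+\sqrt{\hat\tau P})}\le-\frac1{12(\sqrt T+P^{3/2})}\le-P^{-2}.
\]
This proves (d).
\end{proof}

We now show what a witness says about the envelope. The next lemma applies to every witness, whether or not its epoch is good. The unknown size of the gradient cancels in the product \eqref{eq:cert}, which is why ranks suffice.

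\begin{lemma}\label{lem:sound}
From any witness, $\cO(dN)$ further queries produce a nonzero vector $b$ such that
\begin{equation}\label{eq:cert}
\frac{\norm b_{G'^{-1}}^2}{\norm b_{D^{-1}}^2}\cdot\frac{\norm s_{H'}^2}{\norm s_{D^{-1}}^2}\le\frac{2^{32}\hat\tau^2}{T^2}.
\end{equation}
The procedure does not depend on the envelope.
\end{lemma}
\begin{proof}
Let $g=\nabla F(y)$ and $e=p_t/\norm{p_t}$. The lower bound in \eqref{eq:env}, applied to tests (a), (c) and (d), gives
\begin{equation}\label{eq:acd}
0<\norm s_{H'}^2\le2\ip{g,s},\qquad\ip{g,e}\ge\alpha/2,\qquad\ip{g,\hat s}\le\lambda\ip{g,\hat p}.
\end{equation}
Let $y^\circ$ minimize $F$ on $y+\RR e$, and put $\Gamma=F(y)-F(y^\circ)$. Then $\Gamma\ge\alpha^2/(8P^3)$, so $F(x_{t+1})-F(y^\circ)\le P^3\omega^2/2\le\Gamma/2$. Test (b) and convexity give $F(x_{t+1})\ge F(y)-\frac4T\ip{g,s}$. Therefore
\begin{equation}\label{eq:gain}
\Gamma\le8\ip{g,s}/T .
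\end{equation}

Since $\ip{g,e}>0$, there is a unique point $y'=y-ce$ with $c>0$ and $F(y')=F(y)$. Here $c\le1$ by Lemma~\ref{lem:coord}. Put $a=g-\nabla F(y')$. We use the standard inequality
\[
\norm{\nabla F(u)-\nabla F(u')}_{G'^{-1}}^2\le2B_F(u,u'),
\]
which is Theorem 2.1.5 of \citet{nesterov2013} after a linear change of variables. As $B_F(y,y^\circ)=B_F(y',y^\circ)=\Gamma$, the triangle inequality and \eqref{eq:gain} give
\[
\norm a_{G'^{-1}}^2\le8\Gamma\le64\ip{g,s}/T .
\]
Convexity gives $\ip{\nabla F(y'),e}\le0$. With \eqref{eq:acd}, this implies $\norm a\ge\alpha/2\ge P^{-16}$ and
\[
\norm a_{D^{-1}}\ge\ip{a,\hat p}\ge\ip{g,\hat p}\ge\frac{\ip{g,s}}{\lambda\norm s_{D^{-1}}} .
\]
So with $a$ in place of $b$, the left side of \eqref{eq:cert} is at most $128\lambda^2/T=2^{31}\hat\tau^2/T^2$.

It remains to estimate the direction of $a$. Bisect on $c\in[0,1]$, comparing with $y$, to find a point $\tilde y$ of the segment $[y,y']$ with $\norm{\tilde y-y'}\le\omega^2$. This takes $\cO(N)$ queries. Both $|F(\tilde y)-F(y)|$ and $\norm{\nabla F(\tilde y)-\nabla F(y')}$ are at most $P^3\omega^2$. Hence, for $\norm u\le2$,
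\[
|F(y+\omega u)-F(\tilde y+\omega u)-\omega\ip{a,u}|\le4P^3\omega^2\le\omega P^{-20}\norm a .
\]
Ranking $y+\omega u$ against $\tilde y+\omega u$ is thus a sign test as in Lemma~\ref{lem:direction}, with $\iota=P^{-20}$. That lemma uses $\cO(dN)$ queries. It returns a vector $b$, a positive multiple of which is within $P^{-18}\norm a$ of $a$. The matrices $G'$ and $D$ have condition numbers at most $P^3$. So the relative error is at most $P^{-16}$ in both norms applied to $b$ in \eqref{eq:cert}, and replacing $a$ by $b$ costs less than a factor of two.
\end{proof}

The last lemma of this subsection measures the quality of a model by
\[
\Phi(\hat H,\hat G)=\dist^2(\hat H,H_0)+\dist^2(\hat G,G_0).
\]
Note that $\Phi(I,I)=\cA(H,G)$.

\begin{lemma}\label{lem:learn}
If $T\ge2^{17}\tau$, the update \eqref{eq:update} decreases $\Phi$ by at least $1/N$.
\end{lemma}
\begin{proof}
Put $X=U^{-\top}G_0U^{-1}$ and $Y=VH_0^{-1}V^\top$, so that $\Phi=\norm{\log X}_F^2+\norm{\log Y}_F^2$. Let $c=(\det G/\det H)^{1/d}$, so that $H^{-1}G=cH_0^{-1}G_0$. In this notation, \eqref{eq:cert} reads
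\[
(\beta^\top X^{-1}\beta)(\sigma^\top Y^{-1}\sigma)\le2^{32}c\,\hat\tau^2/T^2 .
\]
For a unit vector $u$ and $M\succ0$, Jensen's inequality gives $u^\top(\log M)u\le\log(u^\top Mu)$. Applying it to $X^{-1}$ and $Y^{-1}$, we obtain
\begin{equation}\label{eq:rankone}
\beta^\top(\log X)\beta+\sigma^\top(\log Y)\sigma\ge\log\frac{T^2}{2^{32}c\,\hat\tau^2}.
\end{equation}

Since $U=DV$, the matrix $XDYD=U^{-\top}G_0H_0^{-1}U^\top$ has eigenvalues $\kappa_i/c$. The singular values of $X^{1/2}DY^{1/2}$ are therefore $\sqrt{\kappa_i/c}$. Lemma~\ref{lem:interp} gives
\begin{equation}\label{eq:reg}
\tr(\rho\log X)+\tr(\rho\log Y)\le\log\frac{\tau^2}{c\,\hat\tau^2}.
\end{equation}
Let $E_1=\beta\beta^\top-\rho$ and $E_2=\sigma\sigma^\top-\rho$. Subtracting \eqref{eq:reg} from \eqref{eq:rankone} removes both $c$ and $\hat\tau$:
\begin{equation}\label{eq:margin}
\tr(E_1\log X)+\tr(E_2\log Y)\ge\log\frac{T^2}{2^{32}\tau^2}\ge\log4>1 .
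\end{equation}

Before clipping, the new potential is $\phi(1/N)$, where
\[
\phi(t)=\norm{\log(e^{-tE_1/2}Xe^{-tE_1/2})}_F^2+\norm{\log(e^{-tE_2/2}Ye^{-tE_2/2})}_F^2 .
\]
Each $E_i$ is a difference of positive semidefinite matrices of trace one, so $\norm{E_i}\le1$ and $\norm{E_i}_F^2\le2$. The spectra of $X$ and $Y$ lie in $[P^{-2},P^2]$. Hence for $t\in[0,1]$, both logarithms in $\phi(t)$ have spectral norm at most $1+2\log P$. Lemma~\ref{lem:deriv} and \eqref{eq:margin} give $\phi'(0)\le-2$ and $\phi''(t)\le16(1+\log P)\le2N$. Thus $\phi(1/N)\le\phi(0)-1/N$. By Lemmas~\ref{lem:scale} and~\ref{lem:clip}, clipping does not increase the potential.
\end{proof}

\subsection{Main Theorem and Query Complexities}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\varepsilon,\delta\in(0,1)$, and let $(H,G)$ be any envelope. Whenever Algorithm~\ref{alg:main} stops, its output satisfies
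\[
\norm{\bar x-x^*}\le\varepsilon R,\qquad f(\bar x)-f(x^*)\le\tfrac12LR^2\varepsilon^2 .
\]
With probability at least $1-\delta$, it stops after
\begin{equation}\label{eq:main}
Q=\cO\Big(\cC(H,G)\Big(\log\frac1{\varepsilon\delta}+\Lambda+\Lambda^3\cA(H,G)\Big)\Big)
\end{equation}
queries. The algorithm does not use $H$, $G$, $\psi$ or $\delta$.
\end{theorem}
\begin{proof}
If $(H,G)$ is inadmissible, its bound follows from the bound for $(\mu I,LI)$, which has smaller $\tau$ and has $\cA=0$. So assume that it is admissible, and write $\tau,\cC,\cA$ for its parameters.

\emph{Correctness.} The set $\{f\le f(\bar x_0)\}$ lies within distance $\sqrt\kappa R$ of $x^*$. By Lemma~\ref{lem:test} and induction, $\{f\le f(\bar x)\}$ always has diameter at most $r$. This set contains $\bar x$ and $x^*$, which gives the guarantee on the output. The algorithm stops after $K=\lceil\log(2\sqrt\kappa/\varepsilon)/\log P\rceil$ stages, and $NK=\cO(\Lambda+\log\frac1\varepsilon)$.

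\emph{Cost of a phase.} There are $NT$ steps, each using $\cO(N)$ queries. The final test uses $\cO(d)$ queries, the candidates use $\cO(NT)$, and Lemma~\ref{lem:sound} uses $\cO(dN)$. Since $d\le NT$, the total is $\cO(N^2T)$.

\emph{Cost of a stage.} Let $T_*$ be the least power of two with $T_*\ge2^{17}\tau$. As $\max\{1,d/N\}\le\tau\le d\sqrt\kappa$, we have $T_*\in\cT$. Also $NT_*=\cO(\cC)$. Suppose that exactly $a_*$ phases with $T=T_*$ fail in a given stage. The pair $(T_*,a_*)$ then either ends the stage or is not reached. So every pair that is run satisfies
\[
T(1+aN)\le\Pi:=T_*(1+a_*N).
\]
The values of $T$ in the pairs with $a=0$ are distinct powers of two, and sum to at most $2\Pi$. Each $T\in\cT$ occurs in at most $\Pi/(TN)$ pairs with $a\ge1$, so these pairs contribute at most $|\cT|\Pi/N\le\Pi$. The stage therefore uses $\cO(N^2T_*(1+a_*N))$ queries.

\emph{Number of failures.} Consider the phases with $T=T_*$ over the whole run. At most $K$ of them succeed. Their model changes only in these phases, so by Lemma~\ref{lem:learn} at most $N\cA$ of them update it. The rest are void. By Lemmas~\ref{lem:events} and~\ref{lem:complete}, each phase is void with conditional probability at most $P^{-N/4}$.

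Start a process at one. Multiply it by $\frac12P^{N/4}$ after each void phase with $T=T_*$, and by $\frac12$ after each other phase with $T=T_*$. This is a nonnegative supermartingale. By the maximal inequality, it stays below $1/\delta$ forever with probability at least $1-\delta$. On this event, the number $K_0$ of such void phases satisfies
\[
K_0\log\big(\tfrac12P^{N/4}\big)\le(K+N\cA)\log2+\log\tfrac1\delta .
\]
Since $\log P=\Theta(N)$, this gives $N^2K_0=\cO(K+N\cA+\log\frac1\delta)$. In particular every stage ends, since an endless stage would contain infinitely many phases with $T=T_*$. Summing the costs of the stages,
\[
Q=\cO\big(N^2T_*\,(K+N(N\cA+K_0))\big)=\cO\Big(NT_*\Big(NK+N^3\cA+\log\frac1\delta\Big)\Big).
\]
This is \eqref{eq:main}.
\end{proof}

Three choices of envelope give the following explicit bounds.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, each of the following bounds holds for Algorithm~\ref{alg:main} with probability at least $1-\delta$.
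\begin{enumerate}
\item[(i)] For every $f$,
\[
Q=\cO\Big((d+\Lambda)\sqrt{L/\mu}\,\log\frac{d\kappa}{\varepsilon\delta}\Big).
\]
\item[(ii)] Let $\cC_\star$ be the infimum of $\cC(H,G)$ over all envelopes. Then
\[
Q=\cO\Big(\cC_\star\Big(\log\frac1{\varepsilon\delta}+d\Lambda^5\Big)\Big).
\]
If $f$ is an increasing transformation of a positive definite quadratic, then $\cC_\star=d+\Lambda$.
\item[(iii)] Suppose that $f(x)=\varphi(Ax)+\frac\mu2\norm{x-c}^2$, where $\varphi$ is convex and $(L-\mu)$-smooth, and $A\in\RR^{k\times d}$ has $k\ge1$ orthonormal rows. None of $\varphi,A,c,k$ is known. Then
\[
Q=\cO\Big(\big(d+(k+\Lambda)\sqrt{L/\mu}\big)\Big(\log\frac1{\varepsilon\delta}+k\Lambda^5\Big)\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use $(\mu I,LI)$. For (ii), some admissible envelope has $\cC=\cO(\cC_\star)$, and Lemma~\ref{lem:scale} gives $\cA=\cO(d\Lambda^2)$. For a quadratic, take both $H$ and $G$ equal to its Hessian. For (iii), use $H=\mu I$ and $G=\mu I+(L-\mu)A^\top A$. Then $k$ of the $\kappa_i$ equal $L/\mu$ and the others equal one. Normalizing the determinant minimizes $\norm{\log(tG)}_F$ over $t>0$, so $\cA\le\norm{\log(G/\mu)}_F^2\le k\Lambda^2$.
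\end{proof}

\subsection{Discussion}

\paragraph{Comparison with earlier rates.}
Take $\kappa=L/\mu$ and $d\gtrsim\Lambda$, the regime of \citet{ye2025}. Corollary~\ref{cor}(i) replaces $L/\mu$ in \eqref{eq:ye} by its square root, and the product of the logarithms by their sum. The bound of \citet{lobanov2026}, combined with Markov's inequality, has the same order as (i) once $\varepsilon\delta\le1/(d\kappa)$.

Parts (ii) and (iii) go beyond that bound. Fix $\delta$, and in (iii) let $L/\mu=d$ and $k\approx d^{1/4}$. Up to powers of $\log d$, our bound is $d\log\frac1\varepsilon+d^{5/4}$. The accelerated bound is $d^{3/2}\log\frac1\varepsilon$, and the cutting-plane bound is at least $d^2\log\frac1\varepsilon$. If instead $L/\mu=d^2$ and $k$ is bounded, we gain a factor of $d$ over both, up to logarithms.

\paragraph{Why are two matrices needed?}
A preconditioner $M$ with $\mu'M\preceq\nabla^2f\preceq L'M$ is an envelope in which every $\kappa_i$ equals $L'/\mu'$. So $\cC_\star\le(d+\Lambda)\sqrt{L'/\mu'}$ for every preconditioner, and the gap can be large. In (iii), let $\nabla^2\varphi$ equal $0$ at one point and $(L-\mu)I$ at another. Every preconditioner of $f$ then has $L'/\mu'\ge L/\mu$, whereas $\cC_\star\le d+(k+\Lambda)\sqrt{L/\mu}$. With two matrices, the samples and the momentum can use different geometries. In the original coordinates, the samples have covariance proportional to $WW^\top$, while the momentum is preconditioned by $WDW^\top=\hat H^{-1}$.

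\paragraph{How much could function values help?}
We use Corollary 2.4 of \citet{dorn2026}. Let $0<\varepsilon'\le LR^2/32$. Suppose that a randomized algorithm with a fixed budget of exact values finds an $\varepsilon'$-suboptimal point, with probability at least $2/3$, for every $L$-smooth, $\mu$-strongly convex quadratic on $\RR^k$ with $\norm{x^*}\le R$. Their result states that its budget is at least
\[
\frac k{4096}\min\big\{k,\sqrt{L/\mu},\sqrt{LR^2/\varepsilon'}\big\}.
\]

\begin{proposition}\label{prop:lower}
Suppose that an algorithm with a budget of $Q$ exact values achieves $\norm{x-x^*}\le\varepsilon R$, with probability at least $2/3$, for every function with $\norm{x^*}\le R$ in a given class.
\begin{enumerate}
\item[(i)] For the functions that satisfy \eqref{eq:env} with $H=I$ and $G=\diag(\kappa_1,\dots,\kappa_d)$, and for $\varepsilon=1/(4\sqrt{\kappa_1})$,
\[
Q\ge\frac{\sum_i\sqrt{\kappa_i}-\kappa_1}{4096(1+\log d)} .
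\]
\item[(ii)] For the quadratics with $L/\mu\le d^2$, and for $\varepsilon=1/(4d)$, we have $Q\ge d^2/4096$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both parts, use the quoted bound with $\varepsilon'=LR^2\varepsilon^2/2$. Part (ii) is the case $k=d$, $L/\mu=d^2$. For (i), fix $k\le d$. The class contains $\varphi(x_1,\dots,x_k)+\frac12\sum_{i>k}x_i^2$ for every $1$-strongly convex, $\kappa_k$-smooth quadratic $\varphi$. Hence $4096\,Q/k\ge\min\{k,\sqrt{\kappa_k}\}$. Sum over $k$. The minimum differs from $\sqrt{\kappa_k}$ for at most $\sqrt{\kappa_1}$ indices, and by at most $\sqrt{\kappa_1}$ for each.
\end{proof}

By (i), when $\sum_i\sqrt{\kappa_i}\ge2\kappa_1$, the factor $\cC$ in \eqref{eq:main} is necessary up to logarithms, even with exact values and a known envelope. In (ii) we have $\cC_\star=\cO(d)$, and Corollary~\ref{cor}(ii) gives $\cO(d^2\log^5d)$. So the learning term cannot be dropped, and on this class it is tight up to logarithms.

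\paragraph{What is not proved?}
Proposition~\ref{prop:lower} concerns one accuracy. It does not show that the product $\cC\log\frac1\varepsilon$ is optimal, or that the learning term is optimal for every envelope. For $d\ll\Lambda$, or at low accuracy, Corollary~\ref{cor}(i) can exceed the bound of \citet{lobanov2026} by logarithmic factors. We assume exact ranks and real arithmetic, and our constants are large. We do not treat the nonconvex case of \citet{ye2025}.

\section{Conclusion}

Ranks suffice to minimize a smooth strongly convex function at a linear rate governed by $\sum_i\sqrt{\kappa_i}+\Lambda\sqrt{\kappa_1}$ for its best envelope, after a learning cost that does not depend on the accuracy. The attainable spectra $(\kappa_i)$ are unchanged by invertible affine maps of the variables and by increasing transformations of the values. It remains open whether witnesses can tolerate noisy ranks, and whether the logarithmic factors in the learning cost can be removed.

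\appendix

\section{Probability Tools}

\begin{lemma}\label{lem:quad}
Let $D\succ0$ be diagonal, and let $\hat\tau=\max\{\norm D,\tr D/N\}$. If a random vector $\zeta$ satisfies $\EE e^{\ip{v,\zeta}}\le e^{\norm v^2/2}$ for all $v$, then $\Pr(\norm\zeta_D^2>4N\hat\tau)\le e^{-N/2}$.
\end{lemma}
\begin{proof}
Let $u\sim\cN(0,I)$ be independent of $\zeta$. Since $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$,
\[
\EE e^{\norm\zeta_D^2/(4\hat\tau)}=\EE e^{\ip{D^{1/2}u,\zeta}/\sqrt{2\hat\tau}}\le\EE e^{\norm u_D^2/(4\hat\tau)}
=\prod_i\Big(1-\frac{D_i}{2\hat\tau}\Big)^{-1/2}\le e^{N/2}.
\]
Markov's inequality completes the proof.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Search in dimension at most two]\label{lem:search}
Let $F$ be $1$-strongly convex and $P^3$-smooth, and let $\{F\le F(x)\}$ have diameter at most one. Let $\dim\cV\le2$, and let $x^\circ$ minimize $F$ on $x+\cV$. Then $\cO(\log P)$ queries suffice to find $y\in x+\cV$ with $F(y)\le F(x)$ and $\norm{y-x^\circ}\le\omega$.
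\end{lemma}
\begin{proof}
Put $\omega'=\omega/P^2$. It is enough to produce $\cO(\log P)$ points of $x+\cV$, one of which has value at most $F(x^\circ)+P^3\omega'^2/2$. The best among these points and $x$ then has the required properties, by strong convexity. Dimension zero is trivial. In dimension one, use ternary search on the segment of radius one about $x$.

In dimension two, maintain an ellipse, starting from the disc of radius two about $x$. In each round, choose affine coordinates $(a,b)$ in which the ellipse is the unit disc. Rank the vertices of a centered regular $32$-gon of circumradius $\frac1{10}$, and rotate so that the worst vertex is $v=(\frac1{10},0)$. Its neighbors $v_\pm$ satisfy $\ip{\nabla F(v),v-v_\pm}\ge0$. By convexity, $F\ge F(v)$ on the cone with apex $v$ generated by $v-v_+$ and $v-v_-$. This cone is $\{a-\frac1{10}\ge|b|\tan\frac\pi{32}\}$, so it contains every point of the disc with $a\ge\frac15$.

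Discard those points. The rest of the disc lies in the ellipse $2(a+\frac15)^2+b^2\le\frac{32}{25}$, because
\[
2(a+\tfrac15)^2+1-a^2-\tfrac{32}{25}=(a+1)(a-\tfrac15)\le0\qquad\text{for }-1\le a\le\tfrac15 .
\]
Take this as the next ellipse. Its area is less than $0.91$ times that of the disc. After $\cO(\log(1/\omega'))$ rounds, the area is less than that of the disc of radius $\omega'$ about $x^\circ$. Some point of that disc has then been discarded, and the worst vertex of the corresponding round has value at most $F(x^\circ)+P^3\omega'^2/2$.
\end{proof}

\begin{lemma}[Direction from signs; \citealp{zhang2024}]\label{lem:direction}
Let $a\ne0$ and $0<\iota\le d^{-3/2}/2$. Suppose that a test on any $u$ with $\norm u\le2$ answers $+$ or $-$, where $+$ implies $\ip{a,u}\ge-\iota\norm a$ and $-$ implies $\ip{a,u}\le\iota\norm a$. Then $\cO(d\log(1/\iota))$ tests yield a vector $b$ such that $\norm{cb-a}\le2d^{3/2}\iota\norm a$ for some $c>0$.
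\end{lemma}
\begin{proof}
Assume that $\norm a=1$. Test each $e_i$, and flip coordinates so that $a_i\ge-\iota$ for all $i$. A sequential tournament with tests on $e_i-e_j$ finds an index $k$ with $a_k\ge\max_ia_i-d\iota>0$. For each $i\ne k$, bisect $[0,1]$ using tests on $te_k-e_i$. The interval $[t^-,t^+]$ always satisfies $t^-a_k-d\iota\le a_i\le t^+a_k+d\iota$. Stop when its length is at most $\iota$, and set $b_i=t^-$. With $b_k=1$, we have $|a_kb_i-a_i|\le2d\iota$ for all $i$. Take $c=a_k$ and undo the flips.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $\nu(Z)=\max\{\norm Z,\norm Z_*/N\}$. Let $D$, $\hat\tau=\nu(D)$ and $\rho$ be as in the algorithm. For all $X,Y\succ0$,
\[
\tr(\rho\log X)+\tr(\rho\log Y)\le2\log\frac{\nu(X^{1/2}DY^{1/2})}{\hat\tau}.
\]
\end{lemma}
\begin{proof}
Let $\Omega=e_1e_1^\top$ if $\hat\tau=D_1$, and $\Omega=I/N$ otherwise. Then $\Omega D=D\Omega=\hat\tau\rho$, and $|\tr(\Omega Z)|\le\nu(Z)$ for every complex matrix $Z$. The function $\Psi(w)=\tr(\Omega X^{w/2}DY^{w/2})$ is entire and is bounded on the strip $0\le\operatorname{Re}w\le1$. Imaginary powers of $X$ and $Y$ are unitary, and $\nu$ is unitarily invariant. Hence $|\Psi|\le\hat\tau$ on the left edge of the strip, and $|\Psi|\le\nu_1:=\nu(X^{1/2}DY^{1/2})$ on the right edge.

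Hadamard's three-lines theorem gives $\Psi(t)\le\hat\tau^{1-t}\nu_1^t$ for $t\in[0,1]$, with equality at $t=0$. Comparing right derivatives at zero,
\[
\frac{\hat\tau}2\big(\tr(\rho\log X)+\tr(\rho\log Y)\big)=\Psi'(0)\le\hat\tau\log\frac{\nu_1}{\hat\tau}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:deriv}
Let $X\succ0$ and let $E$ be symmetric. Put $X_t=e^{-tE/2}Xe^{-tE/2}$ and $\phi(t)=\norm{\log X_t}_F^2$. Then
\[
\phi'(t)=-2\tr(E\log X_t),\qquad\phi''(t)\le2\norm E_F^2\,(1+\norm{\log X_t}).
\]
\end{lemma}
\begin{proof}
We have $\dot X_t=-\frac12(EX_t+X_tE)$ and $\phi'(t)=2\tr(X_t^{-1}(\log X_t)\dot X_t)$. This gives the first formula. Now work in an eigenbasis of $X_t$, with eigenvalues $x_i$, and put $\theta_{ij}=\frac12\log(x_i/x_j)$. The derivative of $\log X_t$ has entries $(\dot X_t)_{ij}(\log x_i-\log x_j)/(x_i-x_j)$, interpreted as a limit when $x_i=x_j$ \citep[Section V.3]{bhatia1997}. Therefore
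\[
\phi''(t)=2\sum_{i,j}E_{ij}^2\,\frac{x_i+x_j}2\cdot\frac{\log x_i-\log x_j}{x_i-x_j}=2\sum_{i,j}E_{ij}^2\,\theta_{ij}\coth\theta_{ij}.
\]
Finally, $\theta\coth\theta\le1+|\theta|$ and $|\theta_{ij}|\le\norm{\log X_t}$.
\end{proof}

\begin{lemma}\label{lem:clip}
If $M\succ0$ and $P^{-1}I\preceq M'\preceq PI$, then $\dist(\clip(M),M')\le\dist(M,M')$.
\end{lemma}
\begin{proof}
Let $u$ be a unit eigenvector of $M$ with eigenvalue $c>P$. Lower this eigenvalue to $ce^{-t}$, for $0\le t\le\log(c/P)$. The squared distance to $M'$ is then the function $\phi$ of Lemma~\ref{lem:deriv}, with $X=M^{-1/2}M'M^{-1/2}$ and $E=-uu^\top$. By Jensen's inequality,
\[
\phi'(t)=2u^\top(\log X_t)u\le2\log(u^\top X_tu)=2\log\frac{u^\top M'u}{ce^{-t}}\le0 .
\]
Repeat this for each eigenvalue above $P$. For the eigenvalues below $P^{-1}$, apply the same argument to the inverses, using $\dist(M^{-1},M'^{-1})=\dist(M,M')$.
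\end{proof}

\end{document}
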